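# A SHORT PROOF OF THE UNIFORM IN BANDWIDTH RATE FOR THE CONDITIONAL DISTRIBUTION FUNCTION: THE CASE OF SPATIAL FUNCTIONAL DATA

Claude

*Autonomous unpublished manuscript*

JEL Classification: C13, C14

**Abstract:** We give a short proof of the uniform in bandwidth, almost complete rate stated by Bouabsa (2022) for a kernel estimator of a Hölder conditional distribution function. The covariate is functional, the data form a polynomially mixing lattice field, and the kernel has bounded variation. The proof uses one exponential supermartingale and the monotonicity of distribution functions. We obtain the rate under the original hypotheses together with three conditions that the original proof also uses: a non-degenerate kernel, a mixing bound proportional to the smaller cardinality, and summability of the mixing rate over the lattice. Examples show that none of the three can simply be omitted.

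**Keywords:** functional data, spatial data, strong mixing, uniform in bandwidth convergence, k Nearest Neighbour method.

## 1. Introduction

Curves recorded at neighbouring sites are usually dependent, and the bandwidths used to analyse them are usually chosen from the data. This calls for error bounds that allow spatial dependence and hold for a whole range of bandwidths at once.

Kernel estimation on mixing random fields goes back to Tran (1990) and Carbon, Tran and Wu (1997). Laksaci and Maref (2009) and Laksaci and Mechab (2010) treated spatial functional covariates. For independent data, uniformity in the bandwidth was studied by Einmahl and Mason (2005), Dony and Einmahl (2009) and, in the functional case, Kara-Zaitri, Laksaci, Rachdi and Vieu (2017). On the k Nearest Neighbour (kNN) method, see Portier (2021) for independent vectors and Bouka (2026) for spatial functional regression.

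The objective of this note is to reprove Theorem 4.1 of Bouabsa (2022). The argument given there is the only earlier one we know. It combines a Bernstein inequality for empirical processes, an entropy condition, a coupling of blocks with independent variables and the classical Bernstein inequality. It is carried out for the denominator of the estimator and again for the numerator.

Here the only random quantities to be estimated are the numbers of observations in certain rectangles of the plane. We bound the deviation of one such number directly. The bound is strong enough for a plain union bound over a grid of rectangles, and the theorem follows by integration. The only fact about mixing that we import is the covariance inequality for bounded variables.

The ingredients have known sources. The blocks are those of Tran (1990), the splitting of covariances is that of Masry (1986), and dyadic classes of bandwidths appear in Einmahl and Mason (2005). Dedecker and Merlevède (2016) replace coupling by a martingale argument involving only one or two indices at a time. The exponential supermartingale is of the kind used by Freedman (1975). Reducing a kernel estimator to an empirical distribution function goes back to Nadaraya (1965); see also Härdle, Janssen and Serfling (1988). The grid comes from the usual proof of the Glivenko–Cantelli theorem.

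Section 2 presents the model. Section 3 gives the hypotheses and the three points where the printed ones need care. Section 4 contains the result and its complete proof. The Appendix contains the counterexamples, which the proof does not use.

## 2. The model and its estimator

Let $(A_{\mathbf i},B_{\mathbf i})$, $\mathbf i\in\mathbb N^M$, have the same law as a pair $(A,B)$ with values in $\mathcal G\times\mathbb R$, where $(\mathcal G,d)$ is a semi-metric space. The field is observed on $I_{\mathbf n}=\prod_{\ell=1}^M\{1,\dots,n_\ell\}$, which has $N=n_1\cdots n_M\ge2$ sites. Fix $a\in\mathcal G$ and write

$$R=d(a,A),\qquad R_{\mathbf i}=d(a,A_{\mathbf i}),\qquad \varphi(r)=\mathbb P(R\le r),\qquad F^a(b)=\mathbb P(B\le b\mid A=a).$$

For bandwidths $P\in[x_{\mathbf n},y_{\mathbf n}]\subset(0,\infty)$ and $h\in(0,s_{\mathbf n}]$, the estimator is

$$\hat F^a_{P,h}(b)=\frac{\sum_{\mathbf i\in I_{\mathbf n}}L(R_{\mathbf i}/P)\,J\big((b-B_{\mathbf i})/h\big)}{\sum_{\mathbf i\in I_{\mathbf n}}L(R_{\mathbf i}/P)}.$$

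We set it to $0$ when this expression is undefined. The kNN method takes $P=P_k$, the $k$-th smallest of the $R_{\mathbf i}$.

For a finite set $Z$ of sites, let $\mathcal B(Z)$ be the $\sigma$-field generated by the observations on $Z$, and put

$$\alpha(Z,Z')=\sup\big\{|\mathbb P(U\cap V)-\mathbb P(U)\mathbb P(V)|:\ U\in\mathcal B(Z),\ V\in\mathcal B(Z')\big\}.$$

Bouabsa (2022) assumes $\alpha(Z,Z')\le\Psi(|Z|,|Z'|)\,\Phi(\operatorname{dist}(Z,Z'))$ with $\Phi\downarrow0$, and lists the two conditions

$$\Psi(u,v)\le C\min(u,v),\tag{1}$$

$$\Psi(u,v)\le C(u+v+1)^{\vartheta}.\tag{2}$$

If $Y$ is $\mathcal B(Z)$-measurable, $Y'$ is $\mathcal B(Z')$-measurable and $|Y|,|Y'|\le1$, then $|\operatorname{Cov}(Y,Y')|\le4\alpha(Z,Z')$ (Ibragimov, 1962). Taking for $Y'$ the sign of $\mathbb E[Y\mid\mathcal B(Z')]-\mathbb EY$ gives

$$\mathbb E\,\big|\mathbb E[Y\mid\mathcal B(Z')]-\mathbb EY\big|\le4\alpha(Z,Z').\tag{3}$$

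## 3. Asymptotic properties

The letters $c$ and $C$ denote positive constants that may change from line to line. They do not depend on $\mathbf n$, the sites, the bandwidths or $b$. We write $T_{\mathbf n}=O_{a.co.}(u_{\mathbf n})$ when $\sum_{\mathbf n}\mathbb P(|T_{\mathbf n}|>Cu_{\mathbf n})<\infty$ for some $C$. The hypotheses are as follows.

- **(H1)** There are $\lambda>5M$ and $\theta\ge0$ such that, for disjoint non-empty finite sets $Z,Z'$ with $|Z|\le2$,
$$\alpha(Z,Z')\le C\,|Z'|^{\theta}\operatorname{dist}(Z,Z')^{-\lambda}.$$
- **(H2)** There is $\kappa\ge1$ such that, for $\mathbf i\ne\mathbf j$ and $P\in[x_{\mathbf n},y_{\mathbf n}]$,
$$\mathbb P(R_{\mathbf i}\le P,\ R_{\mathbf j}\le P)\le C\varphi(P)^{1+1/\kappa}.$$
- **(H3)** There are $\beta_3,\beta_4>0$ such that, for $a'$ in a ball around $a$ and $b,b'\in\mathbb R$,
$$|F^{a'}(b')-F^a(b)|\le C\big(d(a,a')^{\beta_3}+|b-b'|^{\beta_4}\big).$$
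- **(H4)** The kernel $L\ge0$ has bounded variation, vanishes outside $[0,1]$, and satisfies $\mathbb EL(R/P)\ge c\,\varphi(P)$ for all small $P$. The function $J$ is the distribution function of a compactly supported law.
- **(H5)** $N\varphi(x_{\mathbf n})\ge c\,N^{(5+3\theta)M/\lambda}$.

If these are assumed only for some $\mathbf n$, such as large rectangles with comparable sides, the conclusions hold for those $\mathbf n$. Put

$$\varepsilon=\sqrt{\frac{\log N}{N\varphi(x_{\mathbf n})}},\qquad \eta=\frac12\max\Big\{0,\ 1-\Big(1+\frac1\kappa\Big)\Big(1-\frac M\lambda\Big)\Big\},\qquad \varepsilon_*=\varepsilon\,\varphi(x_{\mathbf n})^{-\eta}.$$

When $\lambda\ge M(\kappa+1)$, we have $\eta=0$ and $\varepsilon_*=\varepsilon$. The setting of the original proof is $\theta=\eta=0$, and the reader may keep this case in mind.

### Remarks on the hypotheses

The labels (K1)–(K9) refer to Bouabsa (2022).

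Hypothesis (K2) says that $\sum_i i^\gamma\Phi(i)<\infty$ for some $\gamma>5M$. Since $\Phi$ decreases, it gives $\Phi(s)\le Cs^{-\gamma-1}$ for $s\ge1$. So (H1) holds with $\lambda=\gamma+1$, with $\theta=0$ under (1) and $\theta=\vartheta$ under (2). Hypotheses (K3) and (K4) give (H2) and (H3).

We read the smoothness in (K5) in the usual way, with $L'$ integrable, so that $L$ has bounded variation. The compact support in (K6) is that of $J'$.

In (K7), the undefined letter $\delta$ is read as $\gamma$, and we write $\alpha_0$ for the positive constant called $\alpha$ there. Since $h\le1$ eventually, (K7) gives $N\varphi(x_{\mathbf n})\ge cN^{(5+3\alpha_0)M/\gamma}$. This implies (H5) whenever $\theta\le\alpha_0$, in particular for $\theta=0$. We do not need (K8), (K9) or a lower bound on $h$.

Three points need care.

1. **The kernel.** The proof of Corollary 4.1 in that paper uses $\mathbb EL(R/P)\ge c\varphi(P)$, which the last clause of (K5) is meant to ensure. This bound holds if $L\ge c$ on $[0,1/2)$ and the limit $\zeta_a(1/2)=\lim_{t\to0}\varphi(t/2)/\varphi(t)$ in (K1) is positive, because then $\mathbb EL(R/P)\ge c\varphi(P/4)\ge c\varphi(P)$. The printed clause alone is not enough (Example A).

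2. **The mixing condition.** That paper assumes (1) in its Lemma 4.1 and uses it in the proof. It also takes $\Psi$ decreasing, which implies (1). If a growing $\Psi$ satisfying only (2) is allowed, our theorem still applies when $\vartheta\le\alpha_0$. For unrestricted $\vartheta$ the statement is false (Example B).

3. **The covariance sum.** The proof of Lemma 4.1 in that paper invokes (K2) in the form $\sum_{\mathbf i\in\mathbb Z^M\setminus\{0\}}\|\mathbf i\|^{M\kappa}\Phi(\|\mathbf i\|)<\infty$. This gives $\Phi(s)\le Cs^{-M(\kappa+1)}$, so we may take $\lambda=\max\{\gamma+1,M(\kappa+1)\}$ and $\eta=0$. The printed (K2) and (K3), which allow $1<\kappa<\gamma/M$, already give $\eta=0$ when $\kappa\le(\gamma+1)/M-1$. This always holds if $M=1$. In the remaining range our bound has the extra factor $\varphi(x_{\mathbf n})^{-\eta}$, which cannot in general be removed (Example C).

## 4. Result and proof

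**Theorem 4.1.** *Under (H1)–(H5) there are $C,\tau>0$ such that, outside an event of probability at most $CN^{-1-\tau}$,*

$$\Delta_{\mathbf n}:=\sup_{b\in\mathbb R}\ \sup_{x_{\mathbf n}\le P\le y_{\mathbf n}}\ \sup_{0<h\le s_{\mathbf n}}\big|\hat F^a_{P,h}(b)-F^a(b)\big|\le C\big(y_{\mathbf n}^{\beta_3}+s_{\mathbf n}^{\beta_4}+\varepsilon_*\big).\tag{4}$$

*In particular, if $\lambda\ge M(\kappa+1)$, then*

$$\Delta_{\mathbf n}=O\big(y_{\mathbf n}^{\beta_3}\big)+O\big(s_{\mathbf n}^{\beta_4}\big)+O_{a.co.}\left(\sqrt{\frac{\log N}{N\varphi(x_{\mathbf n})}}\right).$$

**Proof**

The second assertion follows from the first, since $\sum_{\mathbf n}N^{-1-\tau}\le(\sum_{k\ge1}k^{-1-\tau})^M<\infty$. As $\Delta_{\mathbf n}\le1$, we may assume in proving (4) that $y_{\mathbf n}$ and $\varepsilon_*$ are below a small constant.

Let $\mu$ be the law of $(R,B)$, and let $\mu_{\mathbf n}$ be the empirical law of the pairs $W_{\mathbf i}=(R_{\mathbf i},B_{\mathbf i})$, $\mathbf i\in I_{\mathbf n}$. By a *half-line* we mean $\emptyset$, $\mathbb R$, or a set $(-\infty,z)$ or $(-\infty,z]$. Lemma 4.2 below shows that, outside an event of the required probability,

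$$\big|(\mu_{\mathbf n}-\mu)\big((H\cap[0,P])\times H'\big)\big|\le C\varepsilon_*\varphi(P)\tag{5}$$

for all $P\in[x_{\mathbf n},y_{\mathbf n}]$ and all half-lines $H,H'$. The rest of the argument is deterministic.

Fix $P$, and for $z\in(-\infty,\infty]$ put

$$G_{\mathbf n}(z)=\frac1N\sum_{\mathbf i\in I_{\mathbf n}}L(R_{\mathbf i}/P)\mathbf 1\{B_{\mathbf i}\le z\},\qquad G(z)=\mathbb E\big[L(R/P)\mathbf 1\{B\le z\}\big].$$

On $[0,\infty)$ write $L=L_1-L_2$, where $L_1,L_2$ are bounded, non-increasing and zero beyond $1$. We have $L_j(r/P)=\int_0^{L_j(0)}\mathbf 1\{L_j(r/P)>u\}\,du$, and each set $\{r\ge0:L_j(r/P)>u\}$ has the form $H\cap[0,P]$. Integrating (5) in $u$ and using (H4),

$$\sup_{z\le\infty}|G_{\mathbf n}(z)-G(z)|\le C\varepsilon_*\varphi(P)\le C\varepsilon_*G(\infty).$$

In particular $G_{\mathbf n}(\infty)\ge G(\infty)/2>0$. Conditioning on $A$ and using (H3) gives $|G(z)-F^a(z)G(\infty)|\le Cy_{\mathbf n}^{\beta_3}G(\infty)$. Hence

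$$\sup_{z\in\mathbb R}\left|\frac{G_{\mathbf n}(z)}{G_{\mathbf n}(\infty)}-F^a(z)\right|\le C\big(\varepsilon_*+y_{\mathbf n}^{\beta_3}\big).\tag{6}$$

Finally, the identity $J((b-B_{\mathbf i})/h)=\int\mathbf 1\{B_{\mathbf i}\le b-hu\}\,dJ(u)$ gives the decomposition

$$\hat F^a_{P,h}(b)-F^a(b)=\int\left[\frac{G_{\mathbf n}(b-hu)}{G_{\mathbf n}(\infty)}-F^a(b-hu)\right]dJ(u)+\int\big[F^a(b-hu)-F^a(b)\big]\,dJ(u).$$

The first integral is bounded by (6). The second is at most $Cs_{\mathbf n}^{\beta_4}$ in absolute value, by (H3) and (H4). ∎

It remains to prove (5). We begin with a single set.

**Lemma 4.1.** *Assume (H1) and $\varepsilon\le1$. Let $q\in[\varphi(x_{\mathbf n}),1]$, and let $E\subset\mathbb R^2$ be a Borel set with $\mu(E)\le q$ and $\mathbb P(W_{\mathbf i}\in E,\,W_{\mathbf j}\in E)\le Cq^{1+1/\kappa}$ for $\mathbf i\ne\mathbf j$. Then*

$$\mathbb P\big(|\mu_{\mathbf n}(E)-\mu(E)|>C\varepsilon q^{1-\eta}\big)\le C\big(N^{-3}+N^{1+\theta}\varepsilon^{1+\lambda/M}\big).$$

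**Proof**

Let $X_{\mathbf i}=\mathbf 1_E(W_{\mathbf i})-\mu(E)$, and define $\omega\ge1$ by $\omega^{-\lambda}=q^{1+1/\kappa}$. For $\mathbf i\ne\mathbf j$, the assumptions give $|\mathbb EX_{\mathbf i}X_{\mathbf j}|\le C\min(\omega^{-\lambda},\|\mathbf i-\mathbf j\|^{-\lambda})$. Splitting the sum at distance $\omega$,

$$\sum_{\mathbf j}|\mathbb EX_{\mathbf i}X_{\mathbf j}|\le q+C\omega^{M-\lambda}\le Cq^{1-2\eta}.\tag{7}$$

Cut $I_{\mathbf n}$ into cubes of side $\rho=\lfloor\varepsilon^{-1/M}\rfloor$, truncated at the boundary. Colour the cubes with $2^M$ colours according to the parities of their positions. Distinct cubes of one colour are then at distance at least $\rho$.

Let $Q_1,\dots,Q_m$ be the cubes of one colour. Put $t=\varepsilon q^\eta\le\varepsilon$ and

$$\xi_k=t\sum_{\mathbf i\in Q_k}X_{\mathbf i},\qquad \mathcal F_k=\mathcal B(Q_1\cup\dots\cup Q_k),\qquad u_k=\mathbb E[\xi_k+\xi_k^2\mid\mathcal F_{k-1}],$$

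with $\mathcal F_0$ trivial. We have $|\xi_k|\le t|Q_k|\le1$, and $e^x\le1+x+x^2$ on $[-1,1]$. Thus $\mathbb E[e^{\xi_k}\mid\mathcal F_{k-1}]\le1+u_k\le e^{u_k}$. Successive conditioning gives $\mathbb E\exp\sum_k(\xi_k-u_k)\le1$, so by Markov's inequality

$$\mathbb P\Big(\sum_k\xi_k>\sum_ku_k+3\log N\Big)\le N^{-3}.\tag{8}$$

By (7), the mean of $\sum_ku_k$ is $\sum_k\mathbb E\xi_k^2\le CNt^2q^{1-2\eta}=CN\varepsilon^2q$.

To bound its fluctuation, expand $\xi_k+\xi_k^2$ into terms $tX_{\mathbf i}$ and $t^2X_{\mathbf i}X_{\mathbf j}$. Each term involves at most two sites, at distance at least $\rho$ from the earlier cubes. Applying (3) and (H1) term by term,

$$\mathbb E\Big|\sum_k(u_k-\mathbb Eu_k)\Big|\le CN^\theta\rho^{-\lambda}\sum_k\big(t|Q_k|+t^2|Q_k|^2\big)\le CN^{1+\theta}\varepsilon^{1+\lambda/M}.\tag{9}$$

Combine (8) with Markov's inequality at level $1$ in (9). Outside an event of the stated probability,

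$$\sum_k\xi_k\le CN\varepsilon^2q+1+3\log N\le CN\varepsilon^2q,$$

because $N\varepsilon^2q\ge\log N$. The same argument applies to $-X_{\mathbf i}$. Adding the $2^M$ colours and dividing by $Nt$ proves the lemma. ∎

**Lemma 4.2.** *Assume (H1), (H2), (H5) and $\varepsilon\le1$. There is $\tau>0$ such that, outside an event of probability at most $CN^{-1-\tau}$, inequality (5) holds for all $P\in[x_{\mathbf n},y_{\mathbf n}]$ and all half-lines $H,H'$.*

**Proof**

Sort the bandwidths $P$ into classes according to the integer part of $\log_2(\varphi(P)/\varphi(x_{\mathbf n}))$. By (H5) there are at most $C\log N$ classes.

Fix a class. Let $D$ be the union of its intervals $[0,P]$, and let $q=\mathbb P(R\in D)$. By monotone convergence, $\varphi(P)\le q\le2\varphi(P)$ for each $P$ in the class, and (H2) gives $\mathbb P(R_{\mathbf i}\in D,\,R_{\mathbf j}\in D)\le Cq^{1+1/\kappa}$. So Lemma 4.1 applies to every Borel subset of $D\times\mathbb R$.

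Let $\nu$ be either marginal of the restriction of $\mu$ to $D\times\mathbb R$. For integers $1\le k<1/\varepsilon$, put $z_k=\min\{z:\nu(-\infty,z]\ge k\varepsilon q\}$. The half-lines $\emptyset$, $\mathbb R$, $(-\infty,z_k)$ and $(-\infty,z_k]$ form a grid with at most $4/\varepsilon$ members. Since $\nu(-\infty,z_k)\le k\varepsilon q\le\nu(-\infty,z_k]$, every half-line lies between two members whose masses differ by at most $\varepsilon q$.

Taking $H$ and $H'$ in the two grids gives at most $16\varepsilon^{-2}$ rectangles $(H\cap D)\times H'$. Any rectangle $E$ in (5), with $P$ in the class, lies between two of them: $E^-\subset E\subset E^+$ with $\mu(E^+\setminus E^-)\le2\varepsilon q$. Therefore

$$|(\mu_{\mathbf n}-\mu)(E)|\le\max_\pm|(\mu_{\mathbf n}-\mu)(E^\pm)|+2\varepsilon q.$$

If all grid rectangles satisfy the deviation bound of Lemma 4.1, the right-hand side is at most $C\varepsilon q^{1-\eta}\le C\varepsilon_*\varphi(P)$. A union bound over classes and grid rectangles shows that (5) holds outside an event of probability at most

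$$C\varepsilon^{-2}\log N\,\big(N^{-3}+N^{1+\theta}\varepsilon^{1+\lambda/M}\big)\le CN^{-2}+CN^{1+\theta}\varepsilon^{\lambda/M-1}\log N.$$

By (H5), $\varepsilon^{\lambda/M-1}\le C(\log N)^CN^{-p}$, where

$$p=\frac{5+3\theta}{2}\Big(1-\frac M\lambda\Big)>\frac25(5+3\theta)\ge2+\theta.$$

Any positive $\tau<\min(1,\,p-2-\theta)$ will do. ∎

**Corollary 4.1.** *Under (H1)–(H5), the bound (4) holds, with the same probability, for the kNN estimators $\hat F^a_{P_k,h}$, uniformly in $b\in\mathbb R$, $0<h\le s_{\mathbf n}$ and $2N\varphi(x_{\mathbf n})\le k\le N\varphi(y_{\mathbf n})/2$.*

**Proof**

We may again assume that $\varepsilon_*$ is small. By (5), fewer than $2N\varphi(x_{\mathbf n})$ of the $R_{\mathbf i}$ lie in $[0,x_{\mathbf n}]$, and at least $N\varphi(y_{\mathbf n})/2$ lie in $[0,y_{\mathbf n}]$. Hence $P_k\in[x_{\mathbf n},y_{\mathbf n}]$ for all these $k$. ∎

## Appendix. Counterexamples for the remarks in Section 3

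In each example $\mathcal G=\mathbb R$, $a=0$, $L=\mathbf 1_{[0,1/2]}$, and $J$ is any smooth distribution function as in (H4). The variable $B$ is uniform on $[-1,1]$ and independent of $A$, so (K4) holds with $\beta_4=1$ and any $\beta_3$. We take $\beta_3=10$, $\alpha_0=1$, and bandwidth ranges $[P,2P]$ and $[h,2h]$.

**Example A (degenerate kernel).** Let $M=1$ and let the data be independent, with $\varphi(t)=e^{-1/t}$. The last clause of (K5) reduces to $L(1/2)>0$, which holds. Take $\gamma=40$, $h=1/\log N$, and $P$ such that $\varphi(P)=N^{-2/3}$. Then (K7) and (K9) hold. But $N\varphi(P/2)=N^{-1/3}$, so the denominator of the estimator is zero with probability tending to one.

**Example B (condition (2) with large $\vartheta$).** Let $M=1$, $A_i=0$ and $B_i=\sigma_iV_i$. The $V_i$ are independent and uniform on $[0,1]$, and they are independent of the signs $\sigma_i$ constructed below. Take $P=h=N^{-1/2}$ and $\gamma=20$, so that (K7) and (K9) hold.

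Put $m=66$. For $K=2^r\ge4$, let $g=K^{-1/2}\log K$. For complex $z$, let $U_z$ be the measure on $\{-1,1\}^K$ with density $\prod_i(1+z\sigma_i)$ with respect to the uniform law $U_0$. At the imaginary points $z_l=\sqrt{-1}\,l/(m\sqrt K)$, $0\le l<m$, this density has modulus less than $2$.

Lagrange interpolation gives numbers $c_l$ with $|c_l|\le C(\log K)^m$ and $\sum_lc_lz_l^j=g^j$ for $0\le j<m$. With $\pi=(2\sum_l|c_l|)^{-1}$, the measure

$$U=U_0+\pi\Big(U_g-\operatorname{Re}\sum_lc_lU_{z_l}\Big)$$

is a probability measure, and $U\ge\pi U_g$. Under $U$, a product of $j\ge1$ distinct signs has mean zero if $j<m$, and mean at most $g^j$ in modulus otherwise. Expanding the density in such products shows that any $k$ signs are within $C(kg)^m$ of uniform in total variation. (This is trivial if $kg>1$.)

Use these laws independently on the blocks $[K,2K)$, and independent fair signs at the first three sites. A block meeting two sets at distance $s$ has $K>s$. Summing over such blocks gives $\alpha(Z,Z')\le C(|Z|+|Z'|)^{66}s^{-22}$. So (2) and (K2) hold.

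Now let $3K/2\le N<2K$. Since $U\ge\pi U_g$, we may regard the block $[K,2K)$ as drawn from $U_g$ with probability $\pi$. In that case $\sum_{i\le N}\sigma_i$ has mean at least $gK/2$ and variance at most $N$, while

$$\hat F^a_{P,h}(0)=\frac12-\frac1{2N}\sum_{i\le N}\sigma_i+O_{\mathbb P}(h).$$

For large $K$ the error thus exceeds $cN^{-1/2}\log N$ with probability at least $c(\log N)^{-m}$. These probabilities are not summable, so the almost complete rate $\sqrt{\log N/N}$ fails.

**Example C (the factor $\varphi(x_{\mathbf n})^{-\eta}$).** Let $M=2$, $n_1=n_2$, $\gamma=40$, $\lambda=41.5$ and $\kappa=19.9$. Then $\kappa<\gamma/M$ and $\eta>0$.

For $r\ge0$, declare each dyadic square of side $2^r$ active independently with probability $\pi_r=2^{-\lambda r}$. Give each square $S$ an independent pair $(A_S,B_S)$ with independent coordinates. Here $B_S$ is uniform on $[-1,1]$, while $A_S$ is uniform on $[0,1]$ if $r=0$ and equals $t_r=\pi_r^{\kappa/(\kappa+1)}$ if $r\ge1$. Each site receives the pair of the largest active square containing it.

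For small $t$ we have $\varphi(t)=ct+O(t^{1+1/\kappa})$ and $\mathbb P(R_{\mathbf i}\le t,\,R_{\mathbf j}\le t)\le Ct^{1+1/\kappa}$. So (K1) and (K3) hold.

Let $\operatorname{dist}(Z,Z')=s>2$. Ignoring the squares of side at least $s/2$ changes the values on $Z$ with probability at most $C|Z|s^{-\lambda}$, and makes them independent of the values on $Z'$. So (1) and (K2) hold with $\Phi(s)=s^{-\lambda}$. Take $P=N^{-1/20}$ and $h=N^{-1/2}$, which satisfy (K7) and (K9).

Choose the least $r\ge1$ with $t_r<P/2$, so that $\pi_r$ is of order $P^{1+1/\kappa}$. By the law of large numbers and Markov's inequality, the following two events hold together with probability bounded away from zero:

- the denominator $T$ of the estimator is at most $CNP$;
- $I_{\mathbf n}$ contains $K\ge cN\pi_r4^{-r}$ maximal active squares of side $2^r$.

The last lower bound tends to infinity. Condition on everything except the responses $B_S$ of these $K$ squares. Then $\hat F^a_{P,h}(0)$ is a constant plus $4^rT^{-1}\sum_SJ(-B_S/h)$. The summands are independent, identically distributed and bounded, with variance tending to $1/4$. By the central limit theorem, with probability bounded away from zero the error is at least

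$$c\,\frac{4^r\sqrt K}{NP}\ge c\,(NP)^{-1/2}P^{-\eta}.$$

Since $P^{-\eta}$ is a positive power of $N$ and both bias terms are $O(N^{-1/2})$, the rate $\varepsilon$ fails. The rate $\varepsilon_*$ in (4) is attained up to the factor $\sqrt{\log N}$.
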